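# When Are Orthogonal Transformations the Only Undetectable Data Poisoning Attacks on a Stable Linear Plant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an undetected sensor attacker can do more to identification data than rotate or reflect the state coordinates. The plant is linear, stable and reachable, has Gaussian process noise of known covariance, and is driven in open loop by a secret white Gaussian input. The designer has no model and no trusted sensor. The attacker may report any causal, randomized function of the true states and may learn online. Its initial uncertainty about the state matrix is assumed to have a density, however concentrated. We prove a dichotomy for infinitely long records. If the input power grows without bound, however slowly, or if the plant is fully actuated, an explicit residual test accepts honest data and ensures, almost surely, that an accepted record identifies the plant up to an orthogonal transformation of the noise-whitened state. If the power is constant and the plant is underactuated, the attacker can, with probability arbitrarily close to one, impose any stable poles and pass any test that accepts honest data.

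## I. Introduction

A controller computed from an experiment inherits the errors in the recorded data, whether it is obtained through identification [2] or directly [3]. An attacker who alters the record can therefore degrade or destabilize the resulting loop [4], [5]. To assess this threat, one needs to know which alterations the designer is unable to notice.

Tsuboi, Sasahara, Takaki and Ishii [1] gave an answer for one family of attacks and one detector. They showed that a time-varying affine transformation of the states preserves a residual-based anomaly score on all data only if it is a constant orthogonal transformation in noise-whitened coordinates. They then optimized the attack over the orthogonal group. An actual attacker, however, need not be affine or memoryless, and need not preserve a score exactly. It can estimate the plant online and simulate a different one. It is therefore unclear whether the orthogonal group describes the whole threat or a small part of it.

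Earlier work does not settle this question. Dynamic watermarking [6], [7] uses a secret input, and Satchidanandan and Kumar [7] proved that it limits arbitrary undetected sensor attacks to distortions of zero power. Their tests use the true model. Watermarks for plants with unknown parameters have been designed against replay attacks [8]. Learning attackers are studied in [9], [10], where the defender knows the plant and the attacker sees the input. When the designer has no model, offline poisoning can evade the classical residual tests [11], and detection is impossible against an omniscient attacker [12].

We consider the case in which neither party knows the plant exactly and the input is secret. The plant is stable and reachable, its noise is Gaussian with known covariance, and the designer receives an infinitely long record of its full state. We allow every causal attack and every test that accepts honest data.

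The paper makes three contributions in this setting. First, if the input power grows without bound or the plant is fully actuated, one explicit test confines every attack to the orthogonal group, in the asymptotic sense of Theorem 1. The optimization problem of [1] then bounds the damage of all undetected attacks. Second, the condition is sharp. For an underactuated plant at any constant power, we construct an undetectable learning attack that imposes arbitrary stable poles. Third, we identify what the designer should check: the usual residual correlations must fluctuate *independently of the sample autocorrelations of the secret input*.

The reason for this check is the following. A finite stretch of white input is always slightly colored. An attacker who sees only the states mistakes this coloring for plant dynamics. Its estimation error is therefore correlated with a quantity that the designer knows, and an attack that uses the estimate passes this correlation on to the residuals. To turn this observation into a proof for all attacks, we use local changes of measure and a superefficiency argument in the manner of Le Cam [13, Chs. 6–8].

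Section II describes the experiment, the test and the attacker. Section III proves the characterization, and Section IV treats attack design. Section V gives two examples and Section VI concludes.

*Notation:* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $M^\dagger$ for the pseudoinverse, and $\mathrm O(n)$ for the orthogonal group. A matrix is stable if its spectral radius is below one. We set $\delta_0=1$ and $\delta_j=0$ for $j\ne0$.

## II. Controller Design and Anomaly Detection

### A. Controller Design

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and i.i.d. noise $w_t\sim\mathcal N(0,\Sigma)$. The covariance $\Sigma\succ0$ is known, so we multiply the state by $\Sigma^{-1/2}$ and take $\Sigma=I$. The weighted orthogonal transformations of [1] then become elements of $\mathrm O(n)$. The designer knows only that $(A,B)$ belongs to
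$$\mathcal P:=\{(A,B): A\text{ is stable and }(A,B)\text{ is reachable}\}.$$

Time is divided into epochs $I_k=\{t_k,\dots,t_{k+1}-1\}$ of length $N_k=2^{k^2}$, with $t_1=0$. The plant is never reset. In epoch $k$ the input is $u_t=\sigma_ke_t$, where the $e_t\sim\mathcal N(0,I)$ are i.i.d. and independent of $w$. We consider two regimes:

- *Constant power:* $\sigma_k$ is a positive constant.
- *Growing power:* $0<\sigma_k\uparrow\infty$ and $\sigma_k=O(k)$. The growth may be arbitrarily slow.

With $\sigma_\infty:=\lim_k\sigma_k\in(0,\infty]$, define
$$\Gamma(A,B):=\sum_{i\ge0}A^i(BB^\top+\sigma_\infty^{-2}I)(A^i)^\top,$$
which is positive definite on $\mathcal P$.

The designer receives reports $y_t$ in place of $x_t$ and holds the record $D=(u_t,y_t)_{t\ge0}$. Let $P_{A,B}$ be the law of the honest record, for which $y=x$.

In each epoch the designer computes the minimum-norm least-squares fit $(\hat A_k,\hat B_k)$ of $y_{t+1}$ on $(y_t,u_t)$, $t\in I_k$. Its residual is
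$$r_t:=y_{t+1}-\hat A_ky_t-\hat B_ku_t.$$
The sum $\sum_{t\in I_k}|r_t|^2$ is the anomaly score of [1] with unrestricted candidate models. The limit $(\tilde A,\tilde B)$ of the fits, when it exists, is the *apparent model*. The controller is $\mathcal K(\tilde A,\tilde B)$ for an arbitrary design rule $\mathcal K$.

### B. Anomaly Detection

As in [7], tests are conditions on the infinite record.

**Definition 1 (Valid Test).** A test is a Borel set $\mathcal T$ of accepted records. It is *valid* if $P_{A,B}(\mathcal T)=1$ for every $(A,B)\in\mathcal P$.

Within epoch $k$, write $N=N_k$ and $\sigma=\sigma_k$. For signals $a,b$ on $I_k$, with time indices taken modulo $N$, let
$$\langle a,b\rangle_j:=\frac1N\sum_{t\in I_k}a_tb_{t-j}^\top,\qquad \|a\|^2:=\operatorname{tr}\langle a,a\rangle_0,\qquad (za)_t:=a_{t+1}.$$
The cyclic shift $z$ is an isometry, and
$$\langle za,b\rangle_j=\langle a,b\rangle_{j+1},\qquad \langle a,b\rangle_j^\top=\langle b,a\rangle_{-j},\qquad |\langle a,b\rangle_j|\le\|a\|\|b\|.$$

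The designer forms the statistics
$$\begin{aligned}
\alpha_k&:=\big(\sqrt N\langle e,e\rangle_j\big)_{j\ge1},\\
\beta_k&:=\big(\sqrt N\langle r,e\rangle_j,\ \sqrt N(\langle r,r\rangle_j-\delta_jI)\big)_{j\in\mathbb Z},\\
\tau_k&:=\sigma\sqrt N\,(\operatorname{tr}\hat A_k-\operatorname{tr}\tilde A).
\end{aligned}$$
The entries of $\beta_k$ are the classical model validation statistics [2]. Sequence spaces carry the product topology.

**Definition 2 (Independence Test).** The test $\mathcal T_\star$ accepts a record if the following conditions hold.

- **(T1)** $|y_t|=O(\log t)$, and $\sigma_k(\hat A_k-\tilde A,\hat B_k-\tilde B)\to0$ for some $(\tilde A,\tilde B)\in\mathcal P$.
- **(T2)** As $K\to\infty$, the empirical distribution of $(\alpha_k,\beta_k)_{k\le K}$ converges weakly to a product probability measure $\mu_\alpha\otimes\mu_\beta$.
- **(T3)** Under growing power, the empirical distribution of $(\tau_k)_{k\le K}$ converges weakly to $\mathcal N(0,\operatorname{tr}\Gamma(\tilde A,\tilde B)^{-1})$.

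**Proposition 1 (Validity).** The test $\mathcal T_\star$ is valid in both regimes. Almost surely, the empirical distribution of $\alpha_k$ converges to the law of an array of independent standard Gaussians.

The proof is in the Appendix. The second claim concerns only the input, so it also holds under attack.

### C. Formulation of Data Poisoning Attacks

An *attack* is a rule
$$y_t=f_t(\omega,x_0,\dots,x_t),\tag{2}$$
where the $f_t$ are arbitrary Borel maps. The variable $\omega$, with values in a standard Borel space, contains the attacker's side information and random seed. The attacker may know $B$, the amplitudes $\sigma_k$, the test and the design rule.

**Assumption 1 (Secret Input and Inexact Knowledge).** The matrix $B$ is fixed, and $A$ is random with $(A,B)\in\mathcal P$ almost surely. The pair $(A,\omega)$ is independent of $(e,w)$. The conditional law of $A$ given $\omega$ has a Lebesgue density on $\mathbb R^{n\times n}$.

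The density may be supported in an arbitrarily small ball, and the designer need not know it.

For fixed $\Theta\in\mathrm O(n)$, the attack $y_t=\Theta x_t$ produces an honest record of $(\Theta A\Theta^\top,\Theta B)$. Every valid test accepts it almost surely. The following is thus the strongest guarantee on the apparent model that a valid test can give.

**Definition 3 (Certification).** A valid test *certifies the model* if, for every attack satisfying Assumption 1, almost surely on the event of acceptance the apparent model exists and
$$(\tilde A,\tilde B)=(\Theta A\Theta^\top,\Theta B)\quad\text{for some }\Theta\in\mathrm O(n).\tag{3}$$
The matrix $\Theta$ may be random.

## III. Characterization of Undetectable Attacks

**Theorem 1 (Dichotomy).** Fix $B$ and the law of $A$ as in Assumption 1, and let the power be constant or growing. A valid test that certifies the model exists if and only if
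$$\text{the power is growing}\quad\text{or}\quad\operatorname{rank}B=n.\tag{4}$$
Under (4), $\mathcal T_\star$ is such a test. Moreover, for every attack satisfying Assumption 1 and every $\varepsilon>0$, the matrix $\Theta$ in (3) satisfies
$$\frac1K\,\#\Big\{k\le K:\ \frac1{N_k}\sum_{t\in I_k}|y_t-\Theta x_t|^2>\varepsilon\Big\}\longrightarrow0\tag{5}$$
in probability on the event $\{D\in\mathcal T_\star\}$.

The sufficiency proof uses two conventions and three lemmas.

*Reference law.* Fix an attack. Let $\mathbb P$ be the law under which $A$ has independent standard Gaussian entries and is independent of $(\omega,e,w)$. By Assumption 1, the actual law is absolutely continuous with respect to $\mathbb P$. Almost sure statements and convergence in probability transfer, so we work under $\mathbb P$. Let
$$\mathcal E:=\{(A,B)\in\mathcal P,\ D\in\mathcal T_\star\}.$$
We may assume $\mathbb P(\mathcal E)>0$. On $\mathcal E$, write $\Gamma=\Gamma(A,B)$ and $\tilde\Gamma=\Gamma(\tilde A,\tilde B)$.

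*Random epoch.* Let $k$ be uniform on $\{1,\dots,K\}$ and independent of everything else. The symbols $o_P$ and $O_P$ refer to the limit $K\to\infty$ conditionally on $\mathcal E$. For signals they refer to $\|\cdot\|$. A quantity that tends to zero in probability as $k\to\infty$, for each fixed $(A,B)\in\mathcal P$, is $o_P(1)$. By (T2), every entry of $\beta_k$ is $O_P(1)$.

**Lemma 1 (Sample Correlations).** The following statements hold for every fixed lag $j$.

(a) $\langle v,v\rangle_j=\delta_jI+o_P(1)$ for the stacked signals $v=(e;w)$ and $v=(e;r)$.

(b) $zx=Ax+\sigma Be+w+o_P(1)$ and $zy=\tilde Ay+\sigma\tilde Be+r+o_P(1)$.

(c) Up to $o_P(1)$,
$$\sigma^{-2}\langle x,x\rangle_0=\Gamma,\qquad\sigma^{-2}\langle y,y\rangle_0=\tilde\Gamma,\qquad\sigma^{-1}\langle y,e\rangle_j=\tilde A^{j-1}\tilde B\quad(j\ge1).$$
For $j\le0$, both $\langle x,e\rangle_j$ and $\langle y,e\rangle_j$ are $o_P(1)$.

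(d) $B^\top\langle w,r\rangle_j=\delta_j\tilde B^\top+o_P(1)$.

*Proof.* Part (a) follows from the law of large numbers and (T2).

Gaussian tail bounds and (T1) give $|x_t|+|y_t|=O(k^2)$ for $t\le t_{k+1}$. The one sample at which $z$ wraps around is therefore negligible. This proves (b) with $(\hat A_k,\hat B_k)$ in place of $(\tilde A,\tilde B)$. The operator
$$(z-F)^{-1}=\sum_{i\ge1}F^{i-1}z^{-i}\tag{6}$$
is uniformly bounded for $F$ near a stable matrix. Hence $\|y\|=O_P(\sigma)$, and (T1) allows us to replace the fits by their limits.

For (c), solve (b) by (6) and apply (a) term by term. The tails are uniformly small by the Cauchy–Schwarz inequality. The claims for $j\le0$ also require
$$\sigma\sum_{i\ge1}|F^{i-1}|\,|\langle e,e\rangle_{j-i}|=o_P(1),\qquad F\in\{A,\tilde A\}.$$
This holds because the weights decay geometrically, $\sigma=O(k)$, and $\mathbb E|\langle e,e\rangle_i|^2=O(1/N)$ unless $N$ divides $i$.

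For (d) we adapt the conditioning argument of [7]. Let $\nu_t:=e_t/\sigma-B^\top w_t$. This Gaussian vector is uncorrelated with $\sigma Be_t+w_t$, so $\nu$ is independent of $(A,\omega,x)$ and hence of $y$. Conditioning on $y$ shows that the sample correlations of $\nu$ with $(y_t)$ and $(y_{t+1})$ are $O_P(k^2/\sqrt N)$. Also $\sigma\langle e,\nu\rangle_j=\delta_jI+o_P(1)$. The definition of $r$ now gives
$$\langle r,\nu\rangle_j=-\delta_j\tilde B+o_P(1).$$
By (a), the left side equals $-\langle r,w\rangle_jB+o_P(1)$. Transposing proves (d). ∎

Let $\mathcal F_k$ be generated by $\omega$, the states up to time $t_{k+1}$, and the inputs before time $t_{k+1}$. Given $\omega$, the joint density of $A$ and these states and inputs is
$$\pi_k\propto\exp\Big(-\tfrac12|A|^2-\tfrac12\sum_{t<t_{k+1}}\big(|e_t|^2+|x_{t+1}-Ax_t-Bu_t|^2\big)\Big).\tag{7}$$

**Lemma 2 (Posterior).** Given $\mathcal F_k$, the rows of $A$ are independent Gaussians with covariance $V_k^{-1}$, where $V_k:=I+\sum_{t<t_{k+1}}x_tx_t^\top$. Moreover, $V_k/(\sigma^2N)=\Gamma+o_P(1)$, and $\mathcal E$ belongs to $\mathcal F_\infty:=\bigvee_k\mathcal F_k$ up to a null set.

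*Proof.* The first claim is read from (7). For fixed $(A,B)\in\mathcal P$, the law of large numbers and $t_k/N_k\to0$ give $V_k/(\sigma_k^2N_k)\to\Gamma$ in probability. Since $V_k$ is increasing, $V_k^{-1}\to0$ almost surely on $\{(A,B)\in\mathcal P\}$.

On the $\mathcal F_\infty$-event $\{V_k^{-1}\to0\}$, martingale convergence shows that the conditional variance of $A$ given $\mathcal F_\infty$ vanishes. There $A=\mathbb E[A\mid\mathcal F_\infty]$. As $D$ is $\mathcal F_\infty$-measurable, the last claim follows. ∎

Define the part of the state that the report does not explain linearly:
$$G_k:=\langle x,y\rangle_0\langle y,y\rangle_0^\dagger,\qquad d:=x-G_ky.$$
By construction and Lemma 1(c),
$$G_k=O_P(1),\quad\|d\|=O_P(\sigma),\quad\langle d,y\rangle_0=0,\quad\langle d,e\rangle_0=o_P(1).\tag{8}$$
The next lemma is the central step.

**Lemma 3 (Decorrelation).** Under (4), for every $\Delta\in\mathbb R^{m\times n}$,
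$$\tilde B\Delta\langle d,e\rangle_j=o_P(1),\qquad j\ge1,\tag{9}$$
$$\tilde B\Delta\langle d,r\rangle_j+\big(\tilde B\Delta\langle d,r\rangle_{-j}\big)^\top=o_P(1),\qquad j\in\mathbb Z.\tag{10}$$

*Proof.* We change the plant and the input while keeping the states, and hence the reports, fixed. We show that the residual statistics remain bounded uniformly in $\Delta$, although they move by an amount linear in $\Delta$.

*(i) A change that the attacker cannot see.* Let $H_i:=\Delta A^{i-1}$. Under growing power set $h:=0$. Under constant power, (4) gives $BB^\dagger=I$, and we set
$$h_t=h_t(A,u):=\sigma^{-2}B^\dagger\sum_{i\ge1:\ t+i\in I_k}H_i^\top u_{t+i},\qquad t\in I_k.$$
Put $g:=\Delta x+h$ and define $\Phi_k$ by
$$A\mapsto A-\frac{B\Delta}{\sqrt N},\qquad u_t\mapsto u_t+\frac{g_t}{\sqrt N}\quad(t\in I_k),$$
with $\omega$ and all other variables in (7) fixed. This map translates $A$ and is affine and unit triangular in $u$. It is therefore a bijection with Jacobian one. It leaves $y_0,\dots,y_{t_{k+1}}$ unchanged.

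*(ii) Its likelihood ratio.* Let $\Lambda_k:=(\pi_k\circ\Phi_k)/\pi_k$. In epoch $k$, the map replaces $w$ by $w-Bh/\sqrt N$. At earlier times it adds $B\Delta x_t/\sqrt N$ to $w_t$. For fixed stable $A$, these earlier shifts have expected total energy $O(\sigma^2t_k/N)\to0$, and their cross term with $w$ is a martingale with that variance. The change in $|A|^2$ also vanishes. Thus
$$\log\Lambda_k=-\frac{\sqrt N}{\sigma}\operatorname{tr}\langle e,g\rangle_0+\sqrt N\operatorname{tr}\langle w,Bh\rangle_0-\frac{\|g\|^2}{2\sigma^2}-\frac{\|Bh\|^2}2+o_P(1).$$

Up to a negligible transient from $x_{t_k}$, we have $\Delta x_t=\sum_iH_i(\sigma Be_{t-i}+w_{t-i})$, where $i\ge1$ and $t-i\in I_k$. The part of the first term that involves $w$ is therefore
$$-\frac1{\sigma\sqrt N}\sum_{t,i}e_t^\top H_iw_{t-i}.$$
Under growing power it is $O_P(1/\sigma)=o_P(1)$. Under constant power it cancels the second term exactly, which is the purpose of $h$. In both cases
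$$\log\Lambda_k=-\frac1{\sqrt N}\sum_{t,i}e_t^\top L_ie_{t-i}-\frac v2+o_P(1),\qquad v:=\sum_{i\ge1}|L_i|^2.\tag{11}$$
Here $L_i=H_iB$ under growing power and $L_i=H_i(B+\sigma^{-2}B^{\dagger\top})$ under constant power. In the latter case the value of $v$ follows from
$$\sigma^{-2}\|g\|^2+\|Bh\|^2=\sum_i\big(|H_iB|^2+2\sigma^{-2}|H_i|^2+\sigma^{-4}|H_iB^{\dagger\top}|^2\big)+o_P(1).$$

Given $A$, the terms of (11) with $i>J$ have second moment at most $\sum_{i>J}|L_i|^2$. The terms with $i\le J$ form, up to $o_P(1)$, a linear function of $\alpha_k$.

Let $\chi_k$ be one of the matrices listed in $\beta_k$, and let $\mu_\chi$ be the corresponding marginal of $\mu_\beta$. Apply (T2) and Proposition 1 to the truncated sum, and then let $J\to\infty$. For continuous $\varphi$ with values in $[0,1]$ and $M>0$, we obtain
$$\mathbb E[\varphi(\chi_k)\min(\Lambda_k,M)\mid\mathcal E]\to\mathbb E\Big[m_M(v)\int\varphi\,d\mu_\chi\ \Big|\ \mathcal E\Big].\tag{12}$$
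Here $m_M(v):=\mathbb E\min(\exp Z,M)$ with $Z\sim\mathcal N(-v/2,v)$. Note that $m_M(v)\uparrow1$ as $M\to\infty$.

*(iii) A bound uniform in $\Delta$.* Let $\chi_k':=\chi_k\circ\Phi_k^{-1}$. For a fixed epoch $k>k_0$, every event $F\in\mathcal F_{k_0}$ is invariant under $\Phi_k$. A change of variables gives
$$\mathbb E[1_F\varphi(\chi'_k)]=\mathbb E[1_F\varphi(\chi_k)\Lambda_k]\ge\mathbb E[1_F\varphi(\chi_k)\min(\Lambda_k,M)].$$
By Lemma 2, such events approximate $\mathcal E$ arbitrarily well. For fixed $M$ the two outer integrands are bounded, so their inequality holds asymptotically with $\mathcal E$ in place of $F$. Use (12) and let $M\to\infty$:
$$\liminf_{K\to\infty}\mathbb E[\varphi(\chi_k')\mid\mathcal E]\ge\int\varphi\,d\bar\mu,\qquad\bar\mu:=\mathbb E[\mu_\chi\mid\mathcal E].$$
Choose $\varphi$ equal to one on the ball of radius $R$ and zero outside the ball of radius $R+1$. Then
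$$\limsup_{K\to\infty}\mathbb P(|\chi_k'|>R+1\mid\mathcal E)\le\bar\mu(|\chi|>R).\tag{13}$$
The right side does not depend on $\Delta$. By (T2), the same bound holds for $\chi_k$.

*(iv) Change of the residual statistics.* Let $u'=\sigma e'$ be the input after applying $\Phi_k^{-1}$, and let $r'$ be the residual computed from $(y,u')$. With $A'=A+B\Delta/\sqrt N$,
$$\sqrt N(u-u')=\Delta x+h(A',u').$$
For large $k$, the linear map $h(A',\cdot)$ is uniformly bounded and within $O(N^{-1/2})$ of $h(A,\cdot)$. Hence
$$\sqrt N(u-u')=g+o_P(1),\qquad\|e-e'\|=O_P(N^{-1/2}).\tag{14}$$

We claim that the following quantities are $o_P(1)$:
$$\langle h,y\rangle_0,\qquad\langle h,e\rangle_j\ (j\ge0),\qquad\langle h,r\rangle_j\ (j\in\mathbb Z),\qquad\sigma^{-1}\langle r,g\rangle_j\ (j\ge0).\tag{15}$$
The first three follow from Lemma 1(a),(c), since $h$ is, up to $o_P(1)$, a summable combination of the signals $z^ie$, $i\ge1$. For the fourth, Lemma 1(b) gives
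$$\sigma^{-1}\langle r,\Delta x\rangle_j=\sum_{i\ge1}\big(\langle r,e\rangle_{j+i}B^\top+\sigma^{-1}\langle r,w\rangle_{j+i}\big)H_i^\top+o_P(1).$$
The terms involving $e$ vanish by Lemma 1(a). Those involving $w$ vanish either because $\sigma\to\infty$, or by Lemma 1(d) when $\operatorname{rank}B=n$.

Let $\psi:=(y/\sigma;e)$ and $\psi':=(y/\sigma;e')$. Let $\Pi$ and $\Pi'$ map a signal to its least-squares residual on $\psi$ and $\psi'$, respectively. Since $\langle\psi,\psi\rangle_0=\operatorname{diag}(\tilde\Gamma,I)+o_P(1)$, the operators $\Pi$ and $\Pi'$ differ by $O_P(N^{-1/2})$. We have
$$r'=\Pi'r+\hat B_k\Pi'(u-u').$$
From $\langle r,\psi\rangle_0=0$, (14) and (15), we get $\sqrt N\langle r,\psi'\rangle_0=o_P(1)$, and so $\sqrt N(\Pi'r-r)=o_P(1)$. By (8) and (15), $\Pi'g=\Delta d+h+o_P(1)$. Together with (T1), this yields
$$\sqrt N(r'-r)=\tilde B(\Delta d+h)+o_P(1).$$
Expand the correlations, using (14), (15) and $\sigma^2/\sqrt N\to0$:
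$$\begin{aligned}
\sqrt N(\langle r',e'\rangle_j-\langle r,e\rangle_j)&=\tilde B\Delta\langle d,e\rangle_j+o_P(1)\qquad(j\ge1),\\
\sqrt N(\langle r',r'\rangle_j-\langle r,r\rangle_j)&=\tilde B\Delta\langle d,r\rangle_j+(\tilde B\Delta\langle d,r\rangle_{-j})^\top+o_P(1).
\end{aligned}$$

*(v) Scaling.* Let $\kappa(\Delta)$ be the left side of (9) or (10). We have shown that $\kappa(\Delta)=\chi_k'-\chi_k+o_P(1)$ for the corresponding $\chi_k$. Since $\kappa$ is linear in $\Delta$, applying (13) with $s\Delta$ gives
$$\limsup_{K\to\infty}\mathbb P\big(s|\kappa(\Delta)|>2R+3\mid\mathcal E\big)\le2\bar\mu(|\chi|>R)$$
for all $s,R>0$. Given $\varepsilon>0$, take $s=(2R+3)/\varepsilon$ and let $R\to\infty$. ∎

*Proof of Theorem 1.* (Sufficiency) Assume (4).

*(i) The apparent model is similar to the plant.* Reachability gives $\tilde B\ne0$. Letting $\Delta$ range over the matrix units in (9) and using (8), we obtain $\langle d,e\rangle_j=o_P(1)$ for all $j\ge0$. By Lemma 1(b),
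$$(z-A)d=\begin{bmatrix}P_1&P_2\end{bmatrix}\psi+w-G_kr+o_P(1),\tag{16}$$
where $P_1:=\sigma(AG_k-G_k\tilde A)$ and $P_2:=\sigma(B-G_k\tilde B)$.

Let $\mathcal R$ and $\tilde{\mathcal R}$ be the reachability matrices of $(A,B)$ and $(\tilde A,\tilde B)$. Correlating (16) with $e$ at lags $0,\dots,n$ gives
$$\begin{bmatrix}P_1&P_2\end{bmatrix}\left(\begin{bmatrix}0&\tilde{\mathcal R}\\I&0\end{bmatrix}+o_P(1)\right)=o_P(1).$$
The block matrix has full row rank, so $P_1$ and $P_2$ are $o_P(1)$. It follows that $G_k\tilde{\mathcal R}=\mathcal R+o_P(1/\sigma)$. Thus $G_k=G+o_P(1/\sigma)$ with $G:=\mathcal R\tilde{\mathcal R}^\dagger$. Since $G$ does not depend on $k$, almost surely on $\mathcal E$
$$AG=G\tilde A,\qquad B=G\tilde B.\tag{17}$$
In particular $G\tilde{\mathcal R}=\mathcal R$, so $G$ is invertible. Equation (16) now gives
$$x-Gy=d+o_P(1)=(z-A)^{-1}(w-Gr)+o_P(1).\tag{18}$$
Hence $\|d\|=O_P(1)$.

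*(ii) The attacker cannot add noise.* The variables $A$, $\tilde B$, $G$, $\|d\|$, $(\langle d,r\rangle_j)_j$ and $(\langle w,r\rangle_j)_j$ are jointly tight. Take any subsequence of $K$ along which they converge in distribution. Denote the limits of the last two arrays by $(C_j)$ and $(W_j)$. By (18) and Lemma 1, almost surely
$$C_{j+1}-AC_j=W_j-\delta_jG,\qquad B^\top W_j=\delta_j\tilde B^\top.\tag{19}$$
Lemma 1(a) also gives $\|W_0\|_2\le1$ by the Cauchy–Schwarz inequality, and $\sum_j|C_j|^2<\infty$ by Bessel's inequality.

By (10) and linearity, $\tilde B\Delta C_j+(\tilde B\Delta C_{-j})^\top=0$ for all $\Delta$ simultaneously. Choose $p$ with $b:=\tilde Bp\ne0$ and set $\Delta=pq^\top$. Then
$$b\,(C_j^\top q)^\top+(C_{-j}^\top q)\,b^\top=0\qquad\text{for all }q\in\mathbb R^n.$$
Therefore $C_j^\top q$ is a multiple of $b$, and $C_{-j}^\top q$ is its negative. So $C_{-j}=-C_j$, $C_0=0$, and every row of $C_j$ is a multiple of $b^\top$.

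For $j\ge1$, use (19) at lags $j$ and $-j$ to obtain
$$B^\top C_{j+1}=B^\top AC_j=B^\top C_{j-1}.$$
Thus $B^\top C_1=B^\top C_3=\cdots$, and square summability forces $B^\top C_1=0$. At lag zero, (19) gives $W_0=G+C_1$, and hence $B^\top G=\tilde B^\top$. With (17) this implies $\tilde B^\top\tilde B=B^\top B$. Consequently
$$|C_1\tilde B|^2=|W_0\tilde B-B|^2\le|\tilde B|^2-2\operatorname{tr}(B^\top W_0\tilde B)+|B|^2=0.$$
So $C_1b=0$. Because the rows of $C_1$ are multiples of $b^\top$, we get $C_1=0$ and $W_0=G$.

The subsequence was arbitrary, and the law of $(\tilde B,G)$ does not depend on $K$. We conclude that
$$\langle w,r\rangle_0=G+o_P(1),\tag{20}$$
and that $\|G\|_2\le1$ and $G^\top B=\tilde B$ almost surely on $\mathcal E$.

*(iii) The attacker cannot remove noise.* If $\operatorname{rank}B=n$, then $GG^\top B=G\tilde B=B$ gives $GG^\top=I$.

Otherwise the power is growing. We show that a non-orthogonal $G$ would let the designer estimate $\operatorname{tr}A$ more accurately than the true data allow. Let $s_k^2:=\operatorname{tr}V_k^{-1}$. By Lemma 2, $\operatorname{tr}A$ is conditionally Gaussian with variance $s_k^2$ given $\mathcal F_k$. Since $\hat A_k$ is $\mathcal F_k$-measurable, for every fixed epoch
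$$\mathbb E\Big[\cos\frac{\operatorname{tr}\hat A_k-\operatorname{tr}A}{s_k}\ \Big|\ \mathcal F_k\Big]\le\exp(-1/2).$$
Also $\mathbb P(\mathcal E\mid\mathcal F_k)\to1_{\mathcal E}$ in $L^1$. The expectation of this cosine given $\mathcal E$ therefore has upper limit at most $\exp(-1/2)$.

On $\mathcal E$, (17) gives $\operatorname{tr}A=\operatorname{tr}\tilde A$ and $\Gamma=G\tilde\Gamma G^\top$. The argument of the cosine is then $\tau_k/\sqrt{\operatorname{tr}\Gamma^{-1}}+o_P(1)$. By (T3), the same expectation converges to $\mathbb E[\exp(-\theta/2)\mid\mathcal E]$, where
$$\theta:=\frac{\operatorname{tr}\tilde\Gamma^{-1}}{\operatorname{tr}\Gamma^{-1}}=\frac{\operatorname{tr}(\Gamma^{-1}GG^\top)}{\operatorname{tr}\Gamma^{-1}}\le1.$$
Hence $\theta=1$ almost surely on $\mathcal E$. As $\Gamma^{-1}\succ0$ and $I-GG^\top\succeq0$, we again obtain $GG^\top=I$.

*(iv) The reports.* Set $\Theta:=G^\top$. Then (17) is (3). By (20) and Lemma 1(a),
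$$\|w-Gr\|^2=2n-2\operatorname{tr}(\langle w,r\rangle_0G^\top)+o_P(1)=o_P(1).$$
Equation (18) gives $\|y-\Theta x\|=o_P(1)$. This says that the fraction in (5) has conditional expectation tending to zero given $\mathcal E$, which proves (5).

(Necessity) Suppose that the power is constant and $\operatorname{rank}B<n$. Choose a unit vector $q$ orthogonal to the range of $B$. Lebesgue-almost every $A$ is invertible and makes $(A,q)$ reachable. Hence there are compact sets $\mathcal A$ of stable matrices with these two properties that contain $A$ with probability arbitrarily close to one. Apply Theorem 2 below with a nilpotent target $A^\circ$. On $\{A\in\mathcal A\}$, any valid test accepts almost surely, while $\tilde A=A^\circ$ is not similar to $A$. ∎

**Remark 1 (Role of the Assumptions).** An attacker who knows $A$ exactly can report $y_{t+1}=A^\circ y_t+x_{t+1}-Ax_t$. This is an honest record of $(A^\circ,B)$ at any power. An attacker who sees the input can simulate any plant. One who sees the entire infinite trajectory before reporting can first recover $A$. Thus inexact knowledge, secrecy and causality are each needed. The sufficiency proof uses causality only at epoch boundaries, so it also covers attackers who look ahead to the end of the current epoch.

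**Remark 2 (Checking Full Actuation).** Lemma 1 does not use (4), and its part (d) implies $\ker B\subseteq\ker\tilde B$ almost surely on $\mathcal E$. An accepted record with $\operatorname{rank}\tilde B=n$ therefore shows that (4) holds.

**Remark 3 (Alarms in Finite Time).** Fix a designer's prior on $\mathcal P$ and $\varepsilon>0$. By inner regularity, $\mathcal T_\star$ contains a compact set $\mathcal C$ whose honest probability, averaged over the prior, is at least $1-\varepsilon$. Raise an alarm as soon as the observed data are not an initial segment of any record in $\mathcal C$. The average false alarm probability is at most $\varepsilon$. Since $\mathcal C$ is closed, every record outside $\mathcal T_\star$ causes an alarm in finite time. This argument gives no bound on the delay.

## IV. Attack Design

### A. Reduction to the Orthogonal Group

Let $J_{\rm atk}(\,\cdot\,;A,B)$ be any measure of the damage that a controller causes on the true plant, such as the closed-loop spectral radius used in [1].

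**Corollary 1 (Worst-Case Attack).** Under Assumption 1 and (4), almost surely on acceptance by $\mathcal T_\star$,
$$J_{\rm atk}(\mathcal K(\tilde A,\tilde B);A,B)\le\sup_{\Theta\in\mathrm O(n)}J_{\rm atk}\big(\mathcal K(\Theta A\Theta^\top,\Theta B);A,B\big).$$
Each fixed $\Theta$ is realized by an attack that every valid test accepts.

If some sensors are intact, so that $Cy_t=Cx_t$ for a matrix $C$ and all $t$, then $C\Theta=C$ in (3). If the designer also knows $B$ and rejects unless $\tilde B=B$, and if $\operatorname{rank}[\,B\ \ C^\top]=n$, then acceptance implies $(\tilde A,\tilde B)=(A,B)$ almost surely.

*Proof.* The first two claims follow from (3) and the attack $y_t=\Theta x_t$. If $Cy=Cx$, then $\|C(I-\Theta)x\|=o_P(1)$, and Lemma 1(c) gives $C\Theta=C$. By orthogonality, $\Theta C^\top=C^\top$. If also $\Theta B=B$, the rank condition forces $\Theta=I$. ∎

### B. Forging a Model under Constant Power

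When $\operatorname{rank}B<n$, one component of the process noise is not mixed with the input. The attacker can use it as an instrumental variable [2]. The resulting estimation error is asymptotically independent of the input and can be hidden in the reported noise.

**Theorem 2 (Forgery).** Let the power be constant and $0<\operatorname{rank}B<n$. Choose unit vectors $p$ in the range of $B$ and $q$ orthogonal to it. Let $\mathcal A$ be a compact set of stable matrices $A$ for which $(A,q)$ is reachable. Let $(A^\circ,b^\circ)$ be any stable, reachable single-input pair of order $n$.

For every sufficiently small $\lambda>0$ there is an attack, not depending on $A$, with the following property. For every $A\in\mathcal A$, the law of the record is absolutely continuous with respect to $P_{A^\circ,B^\circ}$, where $B^\circ:=\lambda b^\circ p^\top B$. In particular, each valid test accepts almost surely, and the apparent model is $(A^\circ,B^\circ)$.

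*Proof.* Since $p^\top B\neq0$, we have $(A^\circ,B^\circ)\in\mathcal P$. Put $a:=A^\top p$ and write
$$p^\top x_{t+1}=a^\top x_t+s_t,\qquad s_t:=p^\top(Bu_t+w_t).$$
The $s_t$ are i.i.d. with known variance $\varsigma^2=1+\sigma^2|B^\top p|^2$. Define the instruments $\zeta_t:=(q^\top w_{t-1},\dots,q^\top w_{t-n})^\top$. The matrix
$$Q:=\mathbb E\,\zeta_tx_t^\top=[\,q\ \ Aq\ \cdots\ A^{n-1}q\,]^\top$$
is invertible. Fix constants $c,\gamma>0$ with
$$c^2>2\varsigma^2\max_{\mathcal A}\|Q^{-1}\|_2^2,\qquad\gamma^2>3c^2\sigma^2\max_{\mathcal A}\operatorname{tr}\Gamma(A,B).$$

The attacker works on blocks $J_\ell=\{L,\dots,2L-1\}$ with $L=2^\ell$. We write $\tilde O(\cdot)$ for almost sure bounds up to polynomial factors in $\ell$. By Chebyshev's inequality and the Borel–Cantelli lemma, each block average of products of $x$, $w$ and $s$ below is within $\tilde O(L^{-1/2})$ of its stationary mean. An estimate that is undefined is set to zero. This happens in only finitely many blocks.

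*(i) Estimation.* On $J_\ell$, regress $q^\top x_{t+1}$ on $x_t$. Since $q^\top B=0$, the residuals are $q^\top w_t-\vartheta^\top x_t$ with $\vartheta=\tilde O(L^{-1/2})$. Use them to form estimates $\hat\zeta_t$ of $\zeta_t$. With sums over $L+n\le t<2L$, let
$$\hat Q:=\frac1L\sum\hat\zeta_tx_t^\top,\qquad\hat a:=\hat Q^{-1}\frac1L\sum\hat\zeta_t\,p^\top x_{t+1}.$$
We have $\hat Q=Q+\tilde O(L^{-1/2})$ and $L^{-1}\sum x_{t-i}s_t=\tilde O(L^{-1/2})$ for $1\le i\le n$. Therefore
$$\hat a-a=L^{-1/2}Q^{-1}\eta+\tilde O(L^{-1}),\qquad\eta:=L^{-1/2}\sum\zeta_ts_t.$$

*(ii) The error is nearly an independent Gaussian.* Let $\mathcal G$ be generated by all inputs and all vectors $(I-qq^\top)w_t$. It determines $(s_t)$ and is independent of $(q^\top w_t)$. The variables $q^\top w_t$, $t\in J_\ell$, affect the states from time $2L$ onward only through
$$\phi:=\sum_{t\in J_\ell}A^{2L-1-t}qq^\top w_t.$$
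Given $\mathcal G$, the pair $(\eta,\phi)$ is centered Gaussian. For $L\ge n$,
$$\operatorname{Cov}(\eta\mid\mathcal G)=\varsigma^2I+\tilde O(L^{-1/2}),\quad\operatorname{Cov}(\eta,\phi\mid\mathcal G)=\tilde O(L^{-1/2}),\quad\operatorname{Cov}(\phi\mid\mathcal G)\succeq Q^\top Q.$$
The middle bound uses stability and $\max_{J_\ell}|s_t|=\tilde O(1)$.

Let $\eta_\ell$ be $\eta-\mathbb E[\eta\mid\mathcal G,\phi]$ multiplied by the inverse square root of its conditional covariance. In the finitely many blocks where that covariance is singular, take an auxiliary standard Gaussian instead. Then $\eta=\varsigma\eta_\ell+\tilde O(L^{-1/2})$. The vector $\eta_\ell$ is standard Gaussian and jointly independent of $\mathcal G$ and of all states and noises from time $2L$ onward.

The attacker draws a fresh standard Gaussian vector $\eta_\ell'$ and sets
$$\bar a_\ell:=\hat a+L^{-1/2}\big(c^2I-\varsigma^2\hat Q^{-1}\hat Q^{-\top}\big)^{1/2}\eta'_\ell.$$
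Define $\xi_\ell$ by $c\,\xi_\ell:=\varsigma Q^{-1}\eta_\ell+(c^2I-\varsigma^2Q^{-1}Q^{-\top})^{1/2}\eta_\ell'$. It is standard Gaussian, has the same independence property as $\eta_\ell$, and satisfies
$$\bar a_\ell-a=cL^{-1/2}\xi_\ell+\tilde O(L^{-1}).\tag{21}$$

*(iii) Hiding the error.* On the next block $J_{\ell+1}$, let $\bar x_t=x_t$ as long as $\sum_{i=2L}^t|x_i|^2\le\gamma^2L/c^2$, and let $\bar x_t=0$ afterwards. By the choice of $\gamma$, almost surely $\bar x=x$ on all but finitely many blocks.

Using fresh randomness, the attacker draws centered Gaussian scalars $v_t$, $t\in J_{\ell+1}$, whose covariance given the states is
$$\gamma^2\delta_{t-t'}-\frac{c^2}L\,\bar x_t^\top\bar x_{t'}.$$
This matrix is positive semidefinite, because the subtracted Gram matrix has trace at most $\gamma^2$. Its leading principal submatrices depend only on states already observed, so the $v_t$ can be drawn causally. Set
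$$o_t^\star:=v_t-cL^{-1/2}\xi_\ell^\top\bar x_t.$$

Condition on $\mathcal G$, on the states and noises from time $2L$ onward, and on the random draws used for later blocks. The two terms of $o^\star$ are then independent Gaussians whose covariances on $J_{\ell+1}$ sum to $\gamma^2I$. The conditioning determines $o^\star$ on all later blocks. Hence each block of $o^\star$ is jointly independent of $\mathcal G$ and the later blocks. After defining $o^\star_0,o^\star_1$ by auxiliary draws, $(o_t^\star)$ is i.i.d. $\mathcal N(0,\gamma^2)$ and independent of $\mathcal G$.

The attacker computes $o_t:=p^\top x_{t+1}-\bar a_\ell^\top x_t+v_t$ for $t\in J_{\ell+1}$, with $o_0=o_1=0$. By (21),
$$o_t=s_t+o_t^\star+\epsilon_t,\qquad\sum_{t\in J_{\ell+1}}\epsilon_t^2=\tilde O(2^{-\ell}).$$
Thus $\sum_t\epsilon_t^2<\infty$ almost surely.

*(iv) The report.* Take $\lambda$ so small that $\Sigma':=I-\lambda^2(1+\gamma^2)b^\circ b^{\circ\top}\succ0$. With fresh i.i.d. vectors $v_t'\sim\mathcal N(0,\Sigma')$, report
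$$y_0=0,\qquad y_{t+1}=A^\circ y_t+\lambda b^\circ o_t+v_t'.$$
Then
$$y_{t+1}=A^\circ y_t+B^\circ u_t+\big[\lambda b^\circ(p^\top w_t+o_t^\star)+v_t'\big]+\lambda b^\circ\epsilon_t.$$
The bracketed terms are i.i.d. $\mathcal N(0,I)$ and independent of $u$. Without the last term, the record would have law $P_{A^\circ,B^\circ}$.

Given everything except $(v_t')$, the last term is a fixed square-summable shift of a nondegenerate i.i.d. Gaussian sequence. Such a shift yields an equivalent law [14]. This proves absolute continuity. The remaining claims follow from Definition 1 and Proposition 1. ∎

## V. Examples

The following analytical examples illustrate the two sides of the dichotomy.

*1) A scalar plant.* Let $x_{t+1}=ax_t+u_t+w_t$ at constant power $\sigma^2$. By Theorem 1, the only apparent models that survive $\mathcal T_\star$ are $(a,1)$ and $(a,-1)$, however small $\sigma$ is.

To see the detection mechanism, let the attacker obtain $\hat a$ by regressing $x_{t+1}$ on $x_t$ over the whole current epoch. It then reports
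$$y_{t+1}=a^\circ y_t+x_{t+1}-\hat ax_t,\qquad|a^\circ|<1.$$
The apparent model is $(a^\circ,1)$, and the anomaly score per sample converges to its honest value of one. The residual, however, is $r=\Pi(w-(\hat a-a)x)$. The limiting covariance of $\sqrt N(\hat a-a)$ with $\sqrt N\langle e,e\rangle_1$ is $\sigma^2(1-a^2)/(1+\sigma^2)$, and $\langle\Pi x,e\rangle_1\to\sigma a^\circ(a^\circ-a)/(1-aa^\circ)$. The Gaussian limits of $\sqrt N\langle e,e\rangle_1$ and $\sqrt N\langle r,e\rangle_1$ therefore have covariance
$$-\frac{\sigma^3(1-a^2)\,a^\circ(a^\circ-a)}{(1+\sigma^2)(1-aa^\circ)}.$$
For $a=1/2$, $a^\circ=-1/2$ and $\sigma=1$, this equals $-0.15$, so (T2) fails.

*2) Two states and one input.* Let $B=(1,0)^\top$, and let the attacker's uncertainty be supported on a small closed ball of stable matrices with $A_{12}A_{21}\ne0$. At any constant power, Theorem 2 with $q=(0,1)^\top$ lets the attacker impose any stable characteristic polynomial. If the designer instead uses $\sigma_k=\log(k+1)$, accepted records almost surely yield the true poles. If the designer also knows $B$ and the second sensor is intact, Corollary 1 gives the true model.

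## VI. Conclusion

For stable, reachable Gaussian plants with a secret open-loop input, we have determined when the orthogonal attacks of [1] exhaust the undetectable causal attacks of an adversary with inexact knowledge. They do under growing power or full actuation. Under constant power and underactuation, even the poles can be forged. The guarantees are asymptotic and assume full state measurements and a known noise covariance. Bounds on the detection delay, closed-loop experiments on unstable plants, and partial observation remain open.

## Appendix

*Proof of Proposition 1.* Fix $(A,B)\in\mathcal P$, and let $y=x$ and $\psi=(x/\sigma;e)$. Gaussian tail bounds give $|x_t|+|e_t|+|w_t|=O(\log t)$ almost surely. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely
$$\langle\psi,\psi\rangle_0\to\operatorname{diag}(\Gamma,I),\qquad\langle w,\psi\rangle_0=O(k/\sqrt N).$$
For large $k$, the least-squares formulas are
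$$\sigma\begin{bmatrix}\hat A_k-A&\hat B_k-B\end{bmatrix}=\langle w,\psi\rangle_0\langle\psi,\psi\rangle_0^{-1},\qquad r=w-\langle w,\psi\rangle_0\langle\psi,\psi\rangle_0^{-1}\psi.\tag{22}$$
This proves (T1).

In (22), replace $x$ by the response that starts from zero at time $t_k$. The difference decays geometrically from a value of order $k^2$, so each sample correlation changes by $O(k^4/N)$. Each entry of $(\beta_k,\tau_k)$ thus changes by $o(1)$ almost surely. After this replacement, the triples $(\alpha_k,\beta_k,\tau_k)$ are independent across epochs.

By (22) and (6), each entry of $(\beta_k,\tau_k)$ is, up to a term vanishing in probability, a linear combination of the entries of
$$\sqrt N\langle w,e\rangle_j,\qquad\sqrt N(\langle w,w\rangle_j-\delta_jI),\qquad j\in\mathbb Z,\tag{23}$$
with fixed, geometrically decaying coefficients. The central limit theorem for finitely dependent stationary sequences shows that $\alpha_k$ and the variables (23) are jointly asymptotically Gaussian. In the limit, the entries of $\alpha_k$ have unit variance and are uncorrelated with each other and with (23). Hence $(\alpha_k,\beta_k)$ converges in distribution to a product law whose first factor is standard Gaussian.

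Similarly, up to a term vanishing in probability,
$$\tau_k=\frac1{\sigma\sqrt N}\sum_{t\in I_k}w_t^\top\Gamma^{-1}x_t.$$
Its Gaussian limit has variance $\operatorname{tr}(\Gamma^{-1}\Gamma\Gamma^{-1})=\operatorname{tr}\Gamma^{-1}$.

Finally, apply the strong law for bounded independent variables to a countable convergence-determining family of bounded, uniformly continuous functions of the triples. The empirical distributions converge almost surely to the limits just found. This proves (T2), (T3) and the claim about $\alpha_k$. ∎

## References

[1] M. Tsuboi, H. Sasahara, I. Takaki, and H. Ishii, "Anomaly score preserving data poisoning attacks on data-driven controller design," arXiv:2610.30782, 2026.

[2] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

[3] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, 2020.

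[4] A. Russo and A. Proutiere, "Poisoning attacks against data-driven control methods," in *Proc. American Control Conf.*, 2021.

[5] V. Digge, M. Vanelli, A. W. Al-Dabbagh, J. M. Hendrickx, and G. Bianchin, "Data poisoning attacks can systematically destabilize data-driven control synthesis," arXiv:2604.08392, 2026.

[6] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. Allerton Conf.*, 2009.

[7] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, no. 2, 2017.

[8] H. Liu, J. Yan, Y. Mo, and K. H. Johansson, "An on-line design of physical watermarks," in *Proc. IEEE Conf. Decision and Control*, 2018.

[9] M. J. Khojasteh, A. Khina, M. Franceschetti, and T. Javidi, "Learning-based attacks in cyber-physical systems," arXiv:1809.06023, 2018.

[10] A. Rangi, M. J. Khojasteh, and M. Franceschetti, "Learning-based attacks in cyber-physical systems: Exploration, detection, and control cost trade-offs," arXiv:2011.10718, 2020.

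[11] A. Russo, "Analysis and detectability of offline data poisoning attacks on linear dynamical systems," arXiv:2211.08804, 2022.

[12] T. Shinohara, H. Sandberg, and K. H. Johansson, "Data-driven control from poisoned data: Fundamental limitations and Secure DeePC," arXiv:2606.20301, 2026.

[13] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[14] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, no. 1, 1948.
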